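\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\intcone}{intcone}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the parameterized linear formulation\\ of the integer hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider the polyhedra $P(b)=\{x\in\R^n : Ax\le b\}$ for a fixed matrix $A\in\Z^{m\times n}$ with $\|A\|_\infty\le\Delta$. Eisenbrand and Rothvoss (SODA 2026) proved that their integer hulls have the form $\{x : Bx\le f_r+Cb\}$, where $B$ and $C$ are fixed and $r$ is the remainder of $b$ modulo a number $D=D(n,\Delta)$. We give a short, self-contained proof of this theorem. It provides closed formulas for $B$, $C$ and $f_r$, and a double-exponential modulus in place of a triple-exponential one. The proof consists of a single \emph{exchange step} between two integer points. Its only tools are Carath\'eodory's theorem and Cramer's rule.
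\end{abstract}

\section{Introduction}

In \emph{integer programming} one maximizes a linear function over the integer points of a polyhedron
\[
  P(b)=\{x\in\R^n : Ax\le b\}, \qquad A\in\Z^{m\times n},\ b\in\Z^m .
\]
The task turns into a linear program once we know inequalities for the \emph{integer hull} $P(b)_I=\conv(P(b)\cap\Z^n)$, see~\cite{Sch86}. This paper is about how these inequalities change when $A$ is fixed and $b$ varies. We write $\|A\|_\infty$ for the maximum of the numbers $|A_{ij}|$, and $\Delta\ge1$ is an integer with $\|A\|_\infty\le\Delta$.

By a result of Cook, Gerards, Schrijver and Tardos~\cite{CGST86}, one finite set of normal vectors suffices for all $b$. Cslovjecsek et al.~\cite{CKLPP24} discovered that integer feasibility becomes a convex condition on $b$ when $b$ is confined to a residue class. Eisenbrand and Rothvoss~\cite{ER26} then showed that, on such a class, the whole integer hull has a description whose right-hand side is affine in $b$. Their proof follows $b$ through the successive Chv\'atal--Gomory closures of $P(b)$. It needs the bound of~\cite{CGST86} on the Chv\'atal rank, which in turn rests on the flatness theorem, a proximity theorem and a bound on the facet normals of $P(b)_I$.

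The closest work in method is that of Ligthart~\cite{Lig26}. He shows that value functions of separable convex integer programs are convex extensible on residue classes, with a modulus that is double-exponential in the number of equations. He first derives convexity along lines from the integer decomposition property of dilated polyhedra. A second kind of exchange, based on Graver bases, then leads from lines to higher dimensions. For finite-valued functions, Jansen, Ohnesorge and Wambsganz~\cite{JOW26} and Kouteck\'y, Lassota and Ligthart~\cite{KLL26} carry out this second stage with a maximum principle and a theorem of Powers and Reznick~\cite{PR21} on lattice simplices.

\subsection*{Contribution}

We give an elementary proof of the theorem of Eisenbrand and Rothvoss. It uses no cutting planes, and it needs no second stage that leads from lines to higher dimensions. It also improves the bound on the modulus.\footnote{The bound in~\cite{ER26} is $2^{n^{(n\Delta)^{O(n^2)}}}$, and ours implies it for $n\ge2$. For $n=1$ that expression equals $2$ and cannot be meant literally, see Remark~\ref{rem:lower}.}

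\begin{theorem}\label{thm:main}
For all $n$ and $\Delta$ there is a positive integer $D\le 2^{(4n\Delta)^{3n}}$ with the following property. If $A\in\Z^{m\times n}$ has pairwise distinct rows and $\|A\|_\infty\le\Delta$, then there are matrices $B\in\Z^{m'\times n}$, $C\in\Z^{m'\times m}$ and vectors $f_r\in\Z^{m'}$, one for each $r\in\{0,\dots,D-1\}^m$, such that
\begin{equation}\label{eq:main}
  P(b)_I=\{x\in\R^n : Bx\le f_r+Cb\}\qquad\text{for all } b\in r+D\Z^m .
\end{equation}
The time needed to compute $D$, $B$, $C$ and all $f_r$ is bounded by a function of $n$ and $\Delta$.
\end{theorem}

\begin{remark}
The same $D$ works if rows are repeated, and the running time then also depends on $m$. To see this, consider the subsystems of $Ax\le b$ that keep exactly one copy of each row. All of their solution sets contain $P(b)$, and one of them equals $P(b)$. So $P(b)_I$ is the intersection of their integer hulls, and we can concatenate their descriptions~\eqref{eq:main}.
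\end{remark}

\subsubsection*{Applications}

The algorithms of~\cite{ER26} for block-structured integer programs use Theorem~\ref{thm:main} as a black box, so they no longer depend on the theory of the Chv\'atal rank. The theorem also implies the convexity of integer cones, though in~\cite{ER26} with a larger modulus than in the original proof of~\cite{CKLPP24}. Section~\ref{sec:app} shows that our version gives a double-exponential modulus here as well.

\subsubsection*{Proof idea}

Take integer points $z_i\in P(b_i)$, where the $b_i$ are congruent to $b$ and have average $b$. The main task is to show that the average of the $z_i$ lies in $P(b)_I$. Following Ligthart~\cite{Lig26}, we repeatedly move two of the pairs $(z_i,b_i)$ towards each other, keeping their sum, until every $b_i$ equals $b$.

The simplification is to give each coordinate of the right-hand side its own modulus. For a suitable number $M$, we keep the differences $b_i-b$ in the lattice
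\begin{equation}\label{eq:Gamma}
  \Gamma=M\Z\times M^2\Z\times\dots\times M^m\Z .
\end{equation}
We always work on the last coordinate $k$ in which the $b_i$ disagree, and move it by exactly $M^k$. The earlier coordinates may then change by arbitrary multiples of $M^{k-1}$ without leaving $\Gamma$. So only \emph{one} entry of the exchange vector has to hit a prescribed value, and such a vector is easy to find (Lemma~\ref{lem:exchange}).

\section{Conformal vectors}

We denote the $k$-th entry of a vector $v$ by $v(k)$. A vector $g$ is \emph{conformal} to $v$, written $g\sqsubseteq v$, if each $g(k)$ lies in the closed interval between $0$ and $v(k)$. If $g\sqsubseteq p-q$, then each entry of $p-g$ and of $q+g$ lies between the corresponding entries of $p$ and $q$.

The next lemma is proved by a classical method: decompose a kernel vector into circuits~\cite{Roc69} and round the coefficients down, as in~\cite{CGST86}. It is a one-coordinate version of the decomposition property used in~\cite[Lemmas~6 and~8]{Lig26}.

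\begin{lemma}\label{lem:exchange}
Let $H$ be an integer matrix. Let $d\ge1$ be an integer that bounds $\dim\ker H$ and the absolute values of all sub-determinants of $H$, and put $M=d\cdot d!$. If a real vector $v\in\ker H$ has an entry $v(k)\ge 2M$, then there is an integer vector $g\in\ker H$ with $g\sqsubseteq v$ and $g(k)=M$.
\end{lemma}

\begin{proof}
After negating the negative entries of $v$ and the corresponding columns of $H$, we may assume $v\ge0$. The cone $\{y\ge0 : Hy=0\}$ is pointed and has dimension at most $d$. By Carath\'eodory's theorem, $v$ is a sum of at most $d$ vectors on its extreme rays. The columns of $H$ in the support of an extreme ray have a one-dimensional kernel. So by Cramer's rule, the ray is spanned by a vector with entries in $\{0,\dots,d\}$.

Discard the summands whose $k$-th entry is zero. Since each of $1,\dots,d$ divides $d!$, the others can be written as $\mu_ig_i$, where $\mu_i>0$ and $g_i\ge0$ is an integer vector in $\ker H$ with $g_i(k)=d!$. Then
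\[
  \sum_i\mu_ig_i\le v \qquad\text{and}\qquad \sum_i\lfloor\mu_i\rfloor\ \ge\ \Big(\sum_i\mu_i\Big)-d\ =\ \frac{v(k)}{d!}-d\ \ge\ d .
\]
Hence there are integers $0\le\nu_i\le\mu_i$ with sum $d$, and $g=\sum_i\nu_ig_i$ is as required.
\end{proof}

\section{Proof of the main theorem}

Let $A\in\Z^{m\times n}$ be any integer matrix. Fix an integer $d\ge n+m$ that also bounds the absolute values of the sub-determinants of $A$, and set
\begin{equation}\label{eq:D}
  M=d\cdot d! \qquad\text{and}\qquad D=M^d .
\end{equation}
Since $M\le d^d$, we have $D\le 2^{d^3}$. Since $m\le d$, the lattice $\Gamma$ from~\eqref{eq:Gamma} contains $D\Z^m$.

\subsection{Averaging right-hand sides}

\begin{theorem}\label{thm:average}
Let $b\in\Z^m$ be the average of $b_1,\dots,b_\ell\in b+D\Z^m$, and let $z_i\in P(b_i)\cap\Z^n$ for each $i$. Then the average of $z_1,\dots,z_\ell$ lies in $P(b)_I$.
\end{theorem}

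\begin{proof}
The kernel of $H=[\,A\mid I\mid -I\,]$ consists of the triples $(z,u,b')$ with $Az+u=b'$ and has dimension $n+m$. Up to sign, each sub-determinant of $H$ is $0$, $1$ or a sub-determinant of $A$. So Lemma~\ref{lem:exchange} applies to $H$ with our $d$ and $M$.

Call an integer triple $(z,u,b')\in\ker H$ \emph{admissible} if $u\ge0$ and $b'\in b+\Gamma$. The triples $p_i=(z_i,\,b_i-Az_i,\,b_i)$ are admissible. Replace them by $\ell$ admissible triples with the same sum for which the nonnegative integer $\sum_i\|p_i\|_2^2$ is smallest, and keep the notation. The averages of the $z_i$ and of the $b_i$ have not changed. It suffices to show that now $b_i=b$ for all $i$, because then all $z_i$ lie in $P(b)\cap\Z^n$.

Suppose not, and let $k$ be the last coordinate in which some $b_i$ differs from $b$. The numbers $b_i(k)-b(k)$ are multiples of $M^k$ with sum zero. So one of them is positive and one is negative, say for $i=1$ and $i=2$. The third block of $v=p_1-p_2$ thus has an entry of at least $2M^k$ in position $k$, followed by zeros.

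Apply Lemma~\ref{lem:exchange} to $v/M^{k-1}$ and this position, and multiply the result by $M^{k-1}$. We obtain $g\in\ker H$ with $g\sqsubseteq v$, all of whose entries are multiples of $M^{k-1}$. Its third block is
\[
  (\,\underbrace{*,\ \dots,\ *}_{k-1},\ M^k,\ 0,\ \dots,\ 0\,)\ \in\ \Gamma ,
\]
where the zeros are forced by $g\sqsubseteq v$. Conformality also shows that the second blocks of $p_1-g$ and $p_2+g$ are nonnegative. So both triples are admissible, and their sum is $p_1+p_2$. But
\[
  \|p_1\|_2^2+\|p_2\|_2^2-\|p_1-g\|_2^2-\|p_2+g\|_2^2\ =\ 2\,g^T(v-g)\ >\ 0 ,
\]
since all terms of the inner product are nonnegative and position $k$ of the third block contributes at least $M^{2k}$. This contradicts minimality.
\end{proof}

\subsection{Linearity of the integer hull}

For $r\in\{0,\dots,D-1\}^m$ define
\[
  U_r=\big\{(r-Az)\bmod D \;:\; z\in\{0,\dots,D-1\}^n\big\}
  \qquad\text{and}\qquad
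  K_r=\conv(U_r)+\R^m_{\ge0},
\]
with remainders taken entrywise in $\{0,\dots,D-1\}$. The set $K_r$ is a \emph{corner polyhedron} in the sense of Gomory~\cite{Gom69}, for the finite group $\Z^m/(A\Z^n+D\Z^m)$. Bell and Shapiro~\cite{Bel73,BS77} showed that a suitable finite group closes the duality gap of a single bounded integer program. Here one group serves all right-hand sides.

\begin{theorem}\label{thm:corner}
If $b\in r+D\Z^m$, then $P(b)_I=\{x\in\R^n : b-Ax\in K_r\}$.
\end{theorem}

\begin{proof}
Let $Q$ be the set on the right. If $z\in P(b)\cap\Z^n$, then $b-Az$ is nonnegative, so it is entrywise at least its remainder modulo $D$. That remainder lies in $U_r$, hence $z\in Q$. As $Q$ is convex, $P(b)_I\subseteq Q$.

Conversely, $Q$ is a rational polyhedron and therefore the convex hull of its rational points. Let $x\in Q$ be rational. Then $b-Ax$ is entrywise at least a convex combination of $U_r$, whose weights can be chosen rational. So there are $z_1,\dots,z_\ell\in\Z^n$, not necessarily distinct, such that the vectors $u_i=(r-Az_i)\bmod D$ have average at most $b-Ax$. Consider the rational vectors
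\[
  z'=\ell x-\sum_i z_i \qquad\text{and}\qquad u'=\ell\,(b-Ax)-\sum_i u_i\ \ge\ 0 .
\]
Repeating the whole list $t$ times multiplies both by $t$, so we may assume that all their entries lie in $D\Z$. Add $z'$ to $z_1$ and $u'$ to $u_1$, and then put $b_i=Az_i+u_i$ for all $i$. Now $z_i\in P(b_i)\cap\Z^n$ and $b_i\equiv r\equiv b\pmod D$. The $z_i$ have average $x$, and the $b_i$ have average $Ax+(b-Ax)=b$. Theorem~\ref{thm:average} gives $x\in P(b)_I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rows of $A$ are distinct, so $m\le(2\Delta+1)^n$. Its sub-determinants are at most $(n\Delta)^n$ in absolute value. We can therefore take $d=(4n\Delta)^n$ in~\eqref{eq:D}, which gives $D\le2^{(4n\Delta)^{3n}}$.

Each $K_r$ is full-dimensional, so it is described by its facet inequalities $c^Tu\ge\gamma$. Here $c\ge0$, because the recession cone of $K_r$ is $\R^m_{\ge0}$. A facet is parallel to $m-1$ linearly independent vectors, each a unit vector or a difference of two points of $U_r$. These are integer vectors with entries of absolute value at most $D$. By Cramer's rule we can scale $c$ so that it lies in $S=\{0,\dots,(mD)^m\}^m$. With rows indexed by $S$, define
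\[
  C=(c^T)_{c\in S},\qquad B=CA,\qquad f_r=\Big(-\min_{u\in U_r}c^Tu\Big)_{c\in S}.
\]
These data are integral, and $B$ and $C$ do not depend on $r$. All inequalities of the system $Cu+f_r\ge0$ are valid for $K_r$, and the facet inequalities are among them. So this system describes $K_r$. Substituting $u=b-Ax$ and using Theorem~\ref{thm:corner} yields~\eqref{eq:main}. The formulas for $D$, $B$, $C$ and $f_r$ can be evaluated by enumeration, in time bounded in terms of $n$ and $\Delta$.
\end{proof}

\begin{remark}\label{rem:lower}
For $\Delta\ge2$, a double-exponential modulus cannot be avoided in Theorem~\ref{thm:main}. The analogous fact for value functions is known, see the comment after~\cite[Theorem~1]{Lig26}. Given an integer $1\le q\le\Delta^n$, write $q=\sum_{j=1}^n a(j)\Delta^{j-1}$ with $a\in\{0,\dots,\Delta\}^n$. The system
\[
  x(j+1)=\Delta\, x(j)\quad(1\le j<n),\qquad a^Tx=\beta,
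\]
written as $2n$ inequalities, has an integer solution exactly if $q$ divides $\beta$. Its description~\eqref{eq:main} for $r=0$ is feasible for $\beta=0$ and $\beta=qD$, and by convexity also for $\beta=D$. Hence $q$ divides $D$, and $D\ge\lcm(1,\dots,\Delta^n)=2^{\Omega(\Delta^n)}$.
\end{remark}

\section{Application to integer cones}\label{sec:app}

Write $\intcone(W)=\{Wx : x\in\Z^n_{\ge0}\}$. The following statement is due to Cslovjecsek et al.~\cite{CKLPP24}, whose proof also gives a double-exponential modulus. We deduce it as in~\cite[Section~4.1]{ER26}, but from Theorem~\ref{thm:corner}, where $D$ depends only on the size and the sub-determinants of the matrix.

\begin{corollary}
For all $m$ and $\Delta$ there is a positive integer $D\le2^{8(4m\Delta)^{3m}}$ with the following property. If $W\in\Z^{m\times n}$ satisfies $\|W\|_\infty\le\Delta$, then on each class $r+D\Z^m$ with $r\in\Z^m$, the set $\intcone(W)$ coincides with a polyhedron.
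\end{corollary}

\begin{proof}
Delete repeated columns, so that $n\le(2\Delta+1)^m$. Write $Wx=b$, $x\ge0$ as $Ax\le(b,-b,0)$, where $A$ stacks $W$, $-W$ and $-I$. This matrix has $2m+n$ rows and $n$ columns. Up to sign, each of its sub-determinants is $0$, $1$ or a sub-determinant of $W$. So we can take $d=2(4m\Delta)^m$ in~\eqref{eq:D}. Let $r'=(r,-r,0)\bmod D$. By Theorem~\ref{thm:corner}, a vector $b\in r+D\Z^m$ lies in $\intcone(W)$ exactly if
\[
  (b,-b,0)-Ax\in K_{r'}\quad\text{for some } x\in\R^n .
\]
The real vectors $b$ with this property form a projection of a polyhedron, and thus a polyhedron.
\end{proof}

\end{document}
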